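\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ve}{{\vec\epsilon}}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\title{How one hypersurface shows that regularized loss functions are Morse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The loss function of a smooth neural network becomes Morse when a generic weighted sum of squares of the parameters is added to it.
Bottman--Cooper--Lerario deduced this from a theorem of Lerario, whose proof treats the $2^d$ coordinate strata of the parameter space separately.
We give a short direct proof.
It consists of one application of Sard's theorem, to an explicit hypersurface, and a few lines of linear algebra.
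\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

A neural network with $d$ parameters, together with a data set and a loss, determines a loss function $L\colon\bR^d\to\bR$.
Weight decay penalizes all of the parameters equally.
The generalized L2 regularizer instead gives each parameter its own coefficient, so that the function to be minimized is
\begin{align}
\label{eq:L_eps}
L_\ve(\alpha)
\coloneqq
L(\alpha)+\eps_1\alpha_1^2+\cdots+\eps_d\alpha_d^2.
\end{align}
The main theorem of Bottman--Cooper--Lerario \cite[Theorem 4.1]{bcl} says that $L_\ve$ is Morse for generic $\ve\in\bR^d$.
In this paper, we give a simpler proof of that theorem.

\subsection{Morse functions}

The textbook way to find Morse functions in a family is to check that varying the coefficients moves the gradient in every direction, and then to apply Sard's theorem.
For the family \eqref{eq:L_eps}, this check fails on the coordinate hyperplanes: where $\alpha_i=0$, the coefficient $\eps_i$ has no effect on the gradient.
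Critical points on these hyperplanes can persist for all $\ve$, and they are the whole difficulty of the theorem.

\subsection{Prior work}

In \cite[Theorem 1]{mcth}, Mehta--Chen--Tang--Hauenstein applied the textbook argument to deep linear networks.
They showed that for almost all $\ve$, the critical points with no zero coordinate are nondegenerate, and they also gave a variant for a prescribed sparsity pattern.

The theorem in \cite{bcl} covers all smooth networks and all critical points.
It is proved there by quoting a result of Lerario \cite{lerario}, which answered a question of Kurdyka.
Lerario's argument \cite[\S3]{lerario} is the simplest earlier proof that we know.
He divides $\bR^d$ into $2^d$ strata according to which coordinates vanish.
On each stratum he takes the squares of the nonzero coordinates as new coordinates, and uses Sard's theorem to make the restricted function Morse.
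Its critical points then form a countable set.
At each of them, he expands the determinant of the full Hessian as a polynomial in the remaining coefficients, finds its leading term, and discards its zero set.
Finally, he passes from genericity in each of the two groups of coefficients to joint genericity, a step of Fubini or Kuratowski--Ulam type, and intersects over the strata.

\section{Results}
\label{s:results}

In \S\ref{s:generalized_L2} we prove the theorem of \cite{bcl}, with ``generic'' understood both in the sense of category and in the sense of measure.

\medskip

\noindent
{\bf Theorem \ref{thm:main}.}
{\it
Let $L\colon\bR^d\to\bR$ be any smooth function, for instance the loss function of a neural network with smooth activation function and smooth loss.
For all $\ve$ in a residual subset of $\bR^d$ of full measure, $L_\ve$ is Morse, and its critical locus is discrete.
}

\medskip

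The idea is to apply transversality to a single real-valued function $F$, built from both the gradient and the Hessian of $L_\ve$.
Every $\ve$ for which $L_\ve$ is not Morse turns out to be a critical value of one smooth map, the projection of a hypersurface in $\{F=0\}$ to the space of coefficients.
This removes the stratum-by-stratum choice of coefficients, the countability argument, the determinant and its zero set, and the passage from separate to joint genericity.

Three ingredients are borrowed.
Step 1 of our proof is the usual proof of parametric transversality \cite[Chapter 3, Theorem 2.7]{hirsch}.
As in \cite{lerario}, we examine the block of the Hessian indexed by the nonzero coordinates before the full Hessian.
The formula for $F$ uses multipliers and a power substitution, which are familiar devices from constrained optimization.
To our knowledge, the function $F$ and its use in this problem are new.

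\section{Basics}
\label{s:basics}

Throughout, smooth means $\mathcal C^\infty$, and manifolds are second countable.

\subsection{Background on Morse functions and Sard's theorem}

\begin{definition}
A smooth function $\varphi\colon\bR^d\to\bR$ is \emph{Morse} if the matrix $\Hess\varphi(\alpha)$ of second derivatives is invertible whenever $\nabla\varphi(\alpha)=0$.
\end{definition}

A point $y\in\bR^d$ is a \emph{regular value} of a smooth map $\pi\colon\Sigma\to\bR^d$ if $d\pi$ is surjective at every point of $\pi^{-1}(y)$, and a \emph{critical value} otherwise.
Beyond the inverse and implicit function theorems, we use only the following classical result.

\begin{theorem}[Sard \cite{sard}; see also \S\S2--3, \cite{milnor}]
\label{thm:sard}
If $\Sigma$ is a smooth manifold and $\pi\colon\Sigma\to\bR^d$ is smooth, then the critical values of $\pi$ form a set of Lebesgue measure zero.
\end{theorem}

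\noindent
The regular values are then also \emph{residual}, i.e.\ their complement is a countable union of nowhere dense sets.
Indeed, the set where $d\pi$ is not surjective is closed in $\Sigma$, so it is a countable union of compact sets, and the image of each of these is compact and of measure zero.

\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ for the standard inner product.
For $I\subset\{1,\ldots,d\}$, let $\bR^I\subset\bR^d$ be the subspace of vectors whose coordinates outside $I$ vanish.
For a $d\times d$ matrix $H$, let $H_I\colon\bR^I\to\bR^I$ be the linear map with matrix $(H_{ij})_{i,j\in I}$.
If $I$ is empty, then $\bR^I=\{0\}$ and $H_I$ is trivially invertible.

\subsection{The loss function}

If the activation function and the loss are smooth, then the loss function $L$ is a finite sum of compositions of smooth maps, whatever the architecture and the data set.
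Hence $L$ is smooth, and we need no other property of it.

\section{The generalized L2 regularizer}
\label{s:generalized_L2}

\begin{theorem}
\label{thm:main}
Let $L\colon\bR^d\to\bR$ be any smooth function, for instance the loss function of a neural network with smooth activation function and smooth loss.
For all $\ve$ in a residual subset of $\bR^d$ of full measure, $L_\ve$ is Morse, and its critical locus is discrete.
\end{theorem}

\begin{proof}
For $\ve,t,v,w\in\bR^d$, define
\begin{align}
\label{eq:F}
F(\ve,t,v,w)
\coloneqq
\bigl\langle\nabla L_\ve(\alpha),w\bigr\rangle
+
\bigl\langle\Hess L_\ve(\alpha)\,v,v\bigr\rangle,
\qquad
\text{evaluated at }\alpha=(t_1^3,\ldots,t_d^3).
\end{align}

\noindent
{\bf Step 1:}
{\it For all $\ve$ in a residual set of full measure, and all $t,v,w$,}
\begin{align}
\label{eq:regular}
F=0\ \text{ and }\ \nabla_{t,v,w}F=0
\quad\implies\quad
\nabla_\ve F=0.
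\end{align}

\noindent
The set $\Sigma\coloneqq\{F=0,\ \nabla_\ve F\neq0\}$ is a smooth hypersurface in $\bR^{4d}$, with tangent spaces $\ker dF$.
Let $\pi\colon\Sigma\to\bR^d$ be the projection to $\ve$.
At a point of $\Sigma$ where $\nabla_{t,v,w}F=0$, the image of $d\pi$ is orthogonal to the nonzero vector $\nabla_\ve F$.
So \eqref{eq:regular} holds for every regular value $\ve$ of $\pi$, and Sard's theorem gives the claim.

\medskip

\noindent
{\bf Step 2:}
{\it If $\ve$ satisfies \eqref{eq:regular}, then $L_\ve$ is Morse.}

\medskip

\noindent
Let $\alpha$ be a critical point of $L_\ve$.
Put $H\coloneqq\Hess L_\ve(\alpha)$, $I\coloneqq\{i\mid\alpha_i\neq0\}$, and $t_i\coloneqq\sqrt[3]{\alpha_i}$.
For any $v\in\ker H$ and any $w$, at the point $(\ve,t,v,w)$ we have
\begin{gather*}
F=0,
\qquad
\nabla_wF=\nabla L_\ve(\alpha)=0,
\qquad
\nabla_vF=2Hv=0,
\\
\frac{\partial F}{\partial t_i}=3t_i^2\bigl(Hw+b(v)\bigr)_i,
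\qquad
\frac{\partial F}{\partial\eps_i}=2\bigl(\alpha_iw_i+v_i^2\bigr),
\end{gather*}
where $b(v)_i\coloneqq\sum_{j,k}\partial_i\partial_j\partial_kL_\ve(\alpha)\,v_jv_k$.
Since $t_i=0$ for $i\notin I$, \eqref{eq:regular} gives
\begin{align}
\label{eq:key}
\bigl(Hw+b(v)\bigr)_i=0\ \text{ for all }i\in I
\quad\implies\quad
\alpha_iw_i+v_i^2=0\ \text{ for all }i.
\end{align}
We use this twice.

First take $v=0$ and $w\in\ker H_I\subset\bR^I$.
By \eqref{eq:key}, $\alpha_iw_i=0$ for all $i$, so $w=0$.
Thus $H_I$ is invertible.

Now take any $v\in\ker H$.
Since $H_I$ is invertible, some $w\in\bR^I$ satisfies the hypothesis of \eqref{eq:key}.
For $i\notin I$ the conclusion reads $v_i^2=0$.
So $v\in\bR^I$ and $H_Iv=0$, which forces $v=0$.
Thus $H$ is invertible, and $L_\ve$ is Morse.

\medskip

Finally, the inverse function theorem shows that $\nabla L_\ve$ is injective near each of its zeros, so the critical locus is discrete.
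\end{proof}

The following example shows why we use cubes in \eqref{eq:F}.

\begin{example}
Take $d=1$ and $L(\alpha)=\alpha^3$.
The origin is a critical point of $L_\eps$ for every $\eps$, and it is degenerate exactly when $\eps=0$.
Here
\begin{align}
F=(3t^6+2\eps t^3)\,w+(6t^3+2\eps)\,v^2,
\end{align}
and \eqref{eq:regular} fails at $(\eps,t,v,w)=(0,0,1,0)$, so Step 1 discards $\eps=0$.
Had we set $\alpha=t$, then at $\eps=t=0$ we would have $\partial F/\partial t=6v^2$ and $\partial F/\partial\eps=2v^2$.
These vanish together, so the degeneracy would go undetected.
\null\hfill$\triangle$
\end{example}

\section{Conclusion}

Lerario observed in \cite[\S2]{lerario} that parametric transversality does not apply directly to the gradient of $L_\ve$.
We have seen that it does apply to the scalar function $F$ on the open set where $\nabla_\ve F\neq0$, and that this controls all critical points at once.

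Our argument uses Sard's theorem for a map from dimension $4d-1$ to dimension $d$, while Lerario's uses it only between equal dimensions.
This costs nothing for smooth functions, which are the setting of both \cite{bcl} and \cite{lerario}.
For functions with only a few derivatives, his approach is the one to adapt.

\appendix

\section{Restriction to a submanifold}

The result of Lerario quoted in \cite{bcl} allows one to restrict $L_\ve$ to a submanifold.
This generality is not needed for Theorem \ref{thm:main}, but our proof gives it as well.
The choice of charts below is the one made in \cite{lerario}.

\begin{proposition}
Let $L\colon\bR^d\to\bR$ be smooth, and let $M\subset\bR^d$ be a smooth submanifold.
For all $\ve$ in a residual subset of $\bR^d$ of full measure, $L_\ve|_M$ is Morse.
\end{proposition}

\begin{proof}
Let $m=\dim M$.
Cover $M$ by countably many charts, each given by $m$ of the ambient coordinates.
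A countable intersection of residual sets of full measure is again such a set, so it suffices to treat one chart.
After renumbering, its coordinates are $\alpha=(\alpha_1,\ldots,\alpha_m)$, ranging over an open set $U\subset\bR^m$, and $L_\ve|_M$ takes the form
\begin{align}
g(\alpha,\eps_{m+1},\ldots,\eps_d)+\eps_1\alpha_1^2+\cdots+\eps_m\alpha_m^2
\end{align}
with $g$ smooth.
Use this function in place of $L_\ve$ in \eqref{eq:F}, with $\ve\in\bR^d$, $t,v,w\in\bR^m$, and $(t_1^3,\ldots,t_m^3)\in U$.
Step 1 goes through with $\Sigma$ a hypersurface in an open subset of $\bR^{d+3m}$.
The formulas of Step 2 hold for $1\leq i\leq m$, so Step 2 applies with all indices running over $\{1,\ldots,m\}$.
\end{proof}

\end{document}
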